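# AN EFFECTIVITY ANALYSIS OF THE RESIDUAL BOUND FOR DYKSTRA'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $h$ be a nonempty intersection of finitely many closed half spaces. Perkins bounded the error of the iterates of Dykstra's algorithm for $h$ by a computable multiple of a residual. His analysis allows the ratio of bound to error to reach twice a condition number, yet in his numerical example the ratio is 2.012 throughout. We ask how large the ratio can remain as the algorithm converges. For almost every choice of half spaces and starting point with $p\ge2$ constraints active at the solution, its upper limit is at most $(4/\pi+o(1))p^{3/2}$, whatever the condition number. The exponent and the constant $4/\pi$ are sharp on sets of positive measure. For isotone regression, and almost all data whose fit pools at least three points, we find the limit of the ratio at the ends of cycles in closed form, which explains the value 2.012. For $N$-convex regression on equally spaced points we obtain an upper limit close to 2 when the fit has a long polynomial piece, provided that the run ends in a linear phase whose slowest mode is present.

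**Key words.** Dykstra's algorithm, Hildreth's algorithm, a posteriori error bounds, effectivity index, isotone regression

**AMS subject classifications.** Primary, 41A65; Secondary, 65F10, 15A42

## 1. Introduction.

Let $a_0,\dots,a_{n-1}$ be unit vectors in $\mathbb R^k$, and suppose that $h=\{y\mid \langle y,a_i\rangle\le f_i,\ 0\le i<n\}$ is nonempty. Given $y_0$, Dykstra's algorithm [1], which here coincides with Hildreth's algorithm [4], starts from multipliers $\xi_0=\dots=\xi_{n-1}=0$. At step $m$ it takes $i=m \bmod n$ and sets

$$\xi_i\leftarrow\max\{0,\ \xi_i+\langle y_m,a_i\rangle-f_i\},\qquad y_{m+1}=y_0-\sum_j\xi_ja_j. \tag{1.1}$$

The iterates converge to $y^*=P_h(y_0)$. The problem in a general Hilbert space reduces to this one [9, section 2].

Iusem and De Pierro [6] and Deutsch and Hundal [2] proved that the convergence is linear. To obtain a stopping rule, Perkins [9] gave a computable test on index sets $C_m$ and showed that a set which passes it yields

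$$\|y_m-y^*\|\le\rho_m=2\|A_{C_m}^+\|\,\|f_{C_m}-A_{C_m}y_m\|.$$

Here $A_{C_m}$ has rows $a_i^{\mathrm T}$, $i\in C_m$. If the smallest such set is used, as we assume, then for large $m$ it is the critical set $C=\{i\mid\langle y^*,a_i\rangle=f_i\}$ [9, Theorem 2.16 and Lemma 3.1]. Let $v_m=y_m-y^*$, and let $\sigma$ be the least nonzero singular value of $A_C$. For large $m$ with $v_m\ne0$,

$$\frac{\rho_m}{\|y_m-y^*\|}=2\theta_m,\qquad \theta_m=\frac{\|A_Cv_m\|}{\sigma\|v_m\|}. \tag{1.2}$$

We call $\theta_m$ the *effectivity index*. The estimates in [9] give $1\le\theta_m\le\kappa_C=\|A_C\|/\sigma$, and $\kappa_C$ can be arbitrarily large even for two half spaces. In the example of [9], $2\kappa_C\approx39.4$. Nevertheless, the quotient of the two error columns of [9, Table 3.1] rounds to 2.012 in all ten rows. This raises the question studied here. Does ill conditioning really degrade the bound, and if not, what does?

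In section 2 we show that, outside a null set of problems, $\limsup\theta_m$ is bounded in terms of $p=|C|$ alone, and that the best such bound is asymptotic to $(2/\pi)p^{3/2}$ (Theorem 2.7). The null set cannot be dispensed with. We also give bounds for an explicitly described class of runs in which the critical normals may be dependent, including a bound over finitely many cycles (Theorem 2.4).

Section 3 treats the regression problems of [9]. We compute the limiting ratio for isotone regression and compare it with Perkins's table. We then show that regular runs, as defined in section 2, have index close to 1 for $N$-convex regression when the fit has a long polynomial piece.

Other recent work on Dykstra's algorithm concerns stalling [12] and the sharp contraction factor of the dual energy [8]. The final phase of a nondegenerate run is the cyclic Kaczmarz method. Its spectrum is studied in [3], and Yu and Diakonikolas [14] give tight bounds for its error and residual in terms of the *initial* error. The index (1.2) instead compares the residual with the *current* error. The closest work in spirit is that of Steinerberger [10], who showed that the expected error of the randomized Kaczmarz method decays most slowly along the least singular vector. Alignment with that vector would give $\theta_m\to1$. Theorem 2.7 measures how far the cyclic order can depart from this behavior.

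## 2. Definitions, lemmas, and main theorems.

We assume that $p\ge2$, and we write $V=\operatorname{span}\{a_i\mid i\in C\}$ and $d=\dim V$. For large $m$ the multipliers outside $C$ vanish and the corresponding steps do nothing [9, Lemma 2.12 and Result 2.13]. In particular, $v_m\in V$.

Fix a residue class of $m$ modulo $n$. Renumber the critical normals $a_1,\dots,a_p$ in the order in which they are visited from step $m$ on, and write $A=A_C$. Let $G=AA^{\mathrm T}$, let $E$ be the lower triangular part of $G$ including its diagonal, and put $P_j=I-a_ja_j^{\mathrm T}$. On $V$ define $T=P_p\cdots P_1$. The signed lengths of the $p$ projection steps from $x$ form the vector $E^{-1}Ax$. This gives the standard identities (see [14, Lemma 1])

$$T=I-A^{\mathrm T}E^{-1}A,\qquad \|x\|^2-\|Tx\|^2=\|E^{-1}Ax\|^2. \tag{2.1}$$

Let $r<1$ be the spectral radius of $T$. Let $U$ be the real invariant subspace belonging to the eigenvalues of modulus $r$, and let $\nu=\dim U$. Changing the residue class permutes the factors of $T$ cyclically, so $r$ and $\nu$ do not depend on it.

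We call a run *regular* if

* (R1) every sufficiently late step with index in $C$ projects the iterate onto the corresponding hyperplane;
* (R2) $r>0$ and $\|v_m\|^{n/m}\to r$.

Under (R1), for all large $m$ we have $v_m\in V$, $v_m\perp a_p$, and $v_{m+n}=Tv_m$. We call a range $m\ge m_0$ on which these relations hold the *linear phase*. Condition (R2) says that the slowest mode is present.

**LEMMA 2.1.** *In a regular run, $\operatorname{dist}(v_m/\|v_m\|,U)\to0$ along the residue class.*

*Proof.* In the linear phase write $v_m=x+x'$, with $x\in U$ and $x'$ in the complementary invariant subspace. Then $\limsup\|T^tx'\|^{1/t}<r$, so $x\ne0$ by (R2). The spectral radius formula for $T|_U$ and its inverse gives $\|T^tx\|^{1/t}\to r$. □

We need an auxiliary estimate, which says that a small $\sigma$ forces a slow mode to exist.

**LEMMA 2.2.** *We have $1-r\le2d\sigma^2$. If the critical normals are independent, then $1-r\le p\sigma^2$.*

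*Proof.* On $V$ put $R=(I-T)^{-1}$ and

$$Q=R+R^{\mathrm T}-I=R^{\mathrm T}(I-T^{\mathrm T}T)R.$$

By (2.1), $\langle Qx,x\rangle=\|u\|^2$, where $u=E^{-1}ARx$ satisfies $A^{\mathrm T}u=x$. If $x\in V$ is a unit singular vector for $\sigma$, then $1=\langle u,Ax\rangle\le\sigma\|u\|$. Let $\mu_j$ be the eigenvalues of $T$, and put $\gamma_j=\operatorname{Re}(1-\mu_j)^{-1}$, so that $0<\gamma_j\le(1-r)^{-1}$. Then

$$\sigma^{-2}\le\operatorname{tr}Q=\sum_j(2\gamma_j-1)\le 2d/(1-r).$$

Now let the normals be independent, and identify $V$ with $\mathbb R^p$. Then $Q=(A^{\mathrm T}A)^{-1}$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ satisfy $\sum1/\lambda_j=p$, and hence $\lambda_p\le1$. Since $Ta_1=0$, we may take $\mu_p=0$ and $\gamma_1\ge\dots\ge\gamma_{p-1}$.

In a Schur basis for $T$, the diagonal entries of $Q$ are $2\gamma_j-1$. The eigenvalues of a Hermitian matrix majorize its diagonal [5], so for $i<p$

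$$\sum_{j=i}^p\lambda_j\le1+\sum_{j=i}^{p-1}(2\gamma_j-1),\qquad\text{whence}\qquad\sum_{j=i}^{p-1}(\lambda_j+\lambda_p-2\gamma_j)\le0.$$

Put $t_j=(\lambda_j+\lambda_p)/\gamma_j$ for $j<p$. Summation by parts with the nondecreasing weights $1/\gamma_j$ gives $\sum t_j\le2(p-1)$. Also $\det(I-T)=\det G$ by (2.1), and therefore

$$\prod_{j<p}(\lambda_j+\lambda_p)\ge\Big(1+\lambda_p\sum_{j<p}\lambda_j^{-1}\Big)\prod_{j<p}\lambda_j=p\det Q=\frac{p}{\prod_j|1-\mu_j|}\ge p\prod_{j<p}\gamma_j.$$

Thus $\prod t_j\ge p$.

We claim that $t_1\le p$. This is clear for $p=2$. For $p\ge3$, the arithmetic–geometric mean inequality gives

$$p\le t_1\Big(\frac{2p-2-t_1}{p-2}\Big)^{p-2}.$$

The right side is strictly decreasing on $[2,2p-2]$ and equals $p$ at $t_1=p$, which proves the claim. Hence $\sigma^{-2}=\lambda_1\le p\gamma_1\le p/(1-r)$. □

Next we show that slow progress forces a small residual. Inequalities of the type (2.2) are familiar; compare [14].

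**LEMMA 2.3.** *If $x\in V$ and $x\perp a_p$, then*

$$\|Ax\|^2\le\tfrac12p(p-1)\big(\|x\|^2-\|Tx\|^2\big). \tag{2.2}$$

*If $r>0$ and $x\in U$, then $x\perp a_p$, $\|Tx\|\ge r^\nu\|x\|$, and*

$$\|Ax\|^2\le D_p^2\,(r^{-2\nu}-1)\|x\|^2,\qquad D_p=\Big(2\sin\frac{\pi}{4\lceil p/2\rceil+2}\Big)^{-1}=\frac p\pi+O(1). \tag{2.3}$$

*Proof.* Put $x_0=x$, $x_j=P_jx_{j-1}$, and $\delta_j=\|x_j-x_{j-1}\|$. Then $\delta_j^2=\|x_{j-1}\|^2-\|x_j\|^2$. Since $x_j\perp a_j$,

$$|\langle x,a_j\rangle|\le\delta_1+\dots+\delta_j. \tag{2.4}$$

Squaring, applying the Cauchy–Schwarz inequality, and summing over $j<p$ proves (2.2).

If $r>0$, then $U\subset\operatorname{Range}(T)\subset a_p^\perp$. The singular values of $T|_U$ are at most 1 and have product $r^\nu$, so each is at least $r^\nu$.

For $x\in U$, extend the path backward by $x_{j-p}=P_j\cdots P_1(T|_U)^{-1}x$, and define $\delta_j$ as before. Let $s=\lceil p/2\rceil$. Use (2.4) for $j\le s$. For $s<j<p$, use instead

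$$|\langle x,a_j\rangle|\le\delta_0+\delta_{-1}+\dots+\delta_{j-p+1},$$

which has at most $s$ terms. The $s\times s$ lower triangular matrix of ones has norm $D_p$. Consequently

$$\|Ax\|^2\le D_p^2\big(\|x_{s-p}\|^2-\|x_s\|^2\big).$$

The product $T'=P_s\cdots P_1P_p\cdots P_{s+1}$ maps $x_{s-p}$ to $x_s$. Since $P_s\cdots P_1$ intertwines $T$ and $T'$, the vector $x_{s-p}$ lies in the dominant subspace of $T'$. Hence $\|x_{s-p}\|\le r^{-\nu}\|x_s\|$. As $\|x_s\|\le\|x\|$, (2.3) follows. □

When the last two lemmas are combined, $\sigma$ cancels.

**THEOREM 2.4.** *Every regular run satisfies*

$$\limsup_{m\to\infty}\theta_m^2\le2\nu d\,p(p-1)<2p^4.$$

*Moreover, let $m$ lie in the linear phase, let $\zeta$ be a complex unit left eigenvector of $T$ for an eigenvalue of modulus $r$, and suppose that $\beta=|\zeta^*v_m|/\|v_m\|>0$. Then for every $\tau\ge1$,*

$$\frac1\tau\sum_{t=0}^{\tau-1}\theta_{m+tn}^2\le p(p-1)\Big(2d+\frac{\log(1/\beta)}{\tau\sigma^2}\Big).$$

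*Proof.* For a unit vector $x\in U$, Lemmas 2.2 and 2.3 give

$$\|Ax\|^2\le\tfrac12p(p-1)(1-r^{2\nu})\le\nu p(p-1)(1-r)\le2\nu d\,p(p-1)\sigma^2. \tag{2.5}$$

The first assertion follows from Lemma 2.1, applied to each residue class.

For the second, put $\Delta_t=1-\|v_{m+(t+1)n}\|^2/\|v_{m+tn}\|^2$. Since $\|T^\tau v_m\|\ge r^\tau|\zeta^*v_m|$, we have $\prod_{t<\tau}(1-\Delta_t)\ge r^{2\tau}\beta^2$. By the arithmetic–geometric mean inequality, the average of the $\Delta_t$ is at most

$$1-r^2\beta^{2/\tau}\le4d\sigma^2+(2/\tau)\log(1/\beta).$$

Now apply (2.2). □

Some hypothesis such as (R2) is needed. In $\mathbb R^2\times\mathbb R^2$ take $f=0$, two normals in the first plane with inner product $-1/2$, and two in the second with inner product $1-\varepsilon$, where $\varepsilon<1/2$. Let $y_0$ be the sum of the first two normals. All four constraints are critical, and $\sigma^2=\varepsilon$. The error stays in the first plane and never vanishes, so $\theta_m\ge(2\varepsilon)^{-1/2}\ge\kappa_C/2$.

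We next show that such examples are exceptional. "Almost every problem" refers to the natural measure on the data $(a_0,\dots,a_{n-1},f,y_0)\in(S^{k-1})^n\times\mathbb R^n\times\mathbb R^k$, restricted to $h\neq\emptyset$.

**LEMMA 2.5.** *For almost every problem with $p\ge2$, the critical normals are independent, the run is regular, and $\nu\le2$.*

*Proof.* Outside a null set, any $k$ or fewer normals are independent and no $k+1$ hyperplanes meet. Also, for each of the finitely many candidates for $C$, no component of $\xi^*=G^{-1}(Ay_0-f_C)$ vanishes. For the actual $C$ the multipliers converge to $\xi^*$, so they are eventually positive. This gives (R1).

Fix $C$ with $2\le p\le k$. The data space is a connected analytic manifold, so a polynomial which is nonzero at one point of it is nonzero almost everywhere. We test polynomials on the configuration

$$a_p=\hat e_p,\qquad a_j=s_j\hat e_j+c_j\hat e_p\quad(j<p),\qquad c_j^2+s_j^2=1,\quad c_js_j\neq0. \tag{2.6}$$

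Here $\hat e_j$ are the coordinate vectors. On $a_p^\perp\cap V$ the operator $T$ is triangular with diagonal $c_1^2,\dots,c_{p-1}^2$.

In general $TA^{\mathrm T}=A^{\mathrm T}\mathcal L$, where $\mathcal L=I-E^{-1}G$ has polynomial entries and has $0$ as an eigenvalue. Let $\mu_1,\dots,\mu_{p-1}$ be its other eigenvalues. Multiply $\prod_i\mu_i$ by all differences $\mu_i\mu_j-\mu_{i'}\mu_{j'}$, taken over ordered pairs of distinct multisets $\{i,j\}$, $\{i',j'\}$. The result is symmetric in the $\mu_i$, hence a polynomial in the data, and it is nonzero for suitable $c_j$ in (2.6). So almost everywhere the $\mu_i$ are nonzero and distinct, and only conjugates have equal moduli. Thus $r>0$ and $\nu\le2$.

It remains to prove (R2). Fix $t$, and prescribe a branch of the maximum in (1.1) for each of the first $tn$ steps. The resulting vector $\xi$ of multipliers on $C$ is polynomial in the data and affine in $f$. Put $u=\xi^*-\xi$. If $t$ is large and the prescribed branches are the ones actually taken, then $v_{tn}=A^{\mathrm T}u$.

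There are countably many prescriptions. It therefore suffices to show, for each of them, that $\mathcal Lu,\dots,\mathcal L^{p-1}u$ are independent almost everywhere, for then $u$ has a nonzero component along every $\mu_i$. The Gram determinant of these vectors, multiplied by a power of $\det G$, is a polynomial. Hence one example is enough, and the example need not follow the prescribed branches.

Take (2.6) with distinct small $s_j^2$. A unit left eigenvector $\zeta_j$ of $\mathcal L$ for $c_j^2$ satisfies

$$\zeta_j^{\mathrm T}G^{-1}=s_j^{-2}\zeta_j^{\mathrm T}E^{-1}.$$

Since $\|E\|\le p$, the gradient of $\zeta_j^{\mathrm T}\xi^*$ with respect to $f_C$ has norm at least $1/(ps_j^2)$. The gradient of $\zeta_j^{\mathrm T}\xi$ is bounded by a constant depending only on the prescription. For small $s_j$, each $\zeta_j^{\mathrm T}u$ is therefore a nonconstant affine function of $f_C$. Choose $f_C$ so that none of them vanishes. The required independence follows from Vandermonde's determinant. □

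For the lower bound we use nearly parallel normals, as Sun and Ye [11] did to exhibit slow convergence. Here we need two things at once: the error must have a large residual, and $\sigma$ must be much smaller than the rate of convergence would suggest. The next lemma arranges both.

Let $W$ be the space of real functions on $\{0,\dots,p\}$ that vanish at $0$ and $p$. On $W$ define

$$B(x,w)=\sum_{i=1}^px(i)\big(w(i)-w(i-1)\big),\qquad\text{so that}\qquad B(w,w)=\frac12\sum_{i=1}^p\big(w(i)-w(i-1)\big)^2.$$

Let $\chi\in W$ be the indicator of $\{1,\dots,p-1\}$.

**LEMMA 2.6.** *For large $p$ there is a basis $w_1,\dots,w_{p-1}$ of $W$ with the following properties.*

(a) *The matrix $M=[B(w_j,w_l)]$ leaves the plane of the first two coordinates invariant. On that plane its eigenvalues are nonreal and have real part $1-1/p$. Its other eigenvalues equal 1.*

(b) $\sum_iw_1(i)^2=(4/\pi^2+o(1))p^2$.

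(c) *The coefficient vector $c$ in $\chi=\sum c_jw_j$ satisfies $\|c\|^2\ge(1-o(1))p$.*

*Proof.* Put $w_1(i)=\gamma\sin(\pi i/p)$ and $w_2(i)=\gamma p^{-1/2}\sin(2\pi i/p)$. Then

$$M_{11}=\gamma^2p\sin^2\frac{\pi}{2p},\qquad M_{22}=\gamma^2\sin^2\frac\pi p,\qquad M_{21}\sim-M_{12}\sim\frac43\gamma^2p^{-1/2}.$$

Choose $\gamma$ so that $M_{11}+M_{22}=2-2/p$. Then $\gamma^2\sim8p/\pi^2$, which gives (b). The determinant of the leading $2\times2$ block tends to infinity, so its eigenvalues are nonreal for large $p$.

Let $\mathbf 1_i$ be the indicator of $\{i\}$, and put

$$F_j=\operatorname{span}\{w_1,w_2,\mathbf 1_{j+1},\dots,\mathbf 1_{p-1}\},\qquad2\le j\le p-1.$$

The restrictions of $w_1,w_2$ to $\{1,2\}$ are independent. Hence $\dim F_j=p+1-j$ and $F_2=W$. For $j\ge3$ choose $w_j\in F_{j-1}$ with $B(w_j,F_j)=0$ and $B(w_j,w_j)=1$. Then $w_j\notin F_j$, and so

$$F_j=\operatorname{span}\{w_1,w_2,w_{j+1},\dots,w_{p-1}\}.$$

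For $j\ge3$, row $j$ of $M$ has diagonal entry 1 and vanishes in columns 1 and 2 and in all columns after $j$. This proves (a).

For (c), put $g_j=\sum_{l=3}^jc_lw_l$. Then $g_j-\chi\in F_j$ and $B(g_j,F_j)=0$. Since $B(x,\mathbf 1_i)=x(i)-x(i+1)$, there is an $\alpha_j\in\mathbb R^2$ such that

$$g_j(i)=0\quad(i>j),\qquad g_j(i)=1+\langle\alpha_j,\omega(i/p)\rangle\quad(1\le i\le j),$$

where $\omega(t)=(\sin\pi t,\sin2\pi t)^{\mathrm T}$. With $t=j/p$, the equations $B(g_j,w_1)=B(g_j,w_2)=0$ read $\Omega_j\alpha_j=-\omega(t)$. The matrix $\Omega_j$ is a Riemann sum, and

$$\Omega_j=\int_0^t\omega'\omega^{\mathrm T}ds+O(1/p)=\tfrac12\omega(t)\omega(t)^{\mathrm T}+b(t)J+O(1/p),$$

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad b(t)=\pi\int_0^t\sin^3\pi s\,ds.$$

The limiting matrix has determinant $b(t)^2$. Fix $\delta>0$. Uniformly for $t\ge\delta$ we obtain

$$\alpha_j=J\omega(t)/b(t)+O(1/p).$$

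Since $J\omega(t)\perp\omega(t)$, both $g_j(j-1)$ and $g_j(j)$ are $1+O(1/p)$.

It follows that, for $j\ge\delta p+1$, the function $c_jw_j=g_j-g_{j-1}$ takes the values $O(1/p)$, $1+O(1/p)$, and $0$ at $j-1$, $j$, and $j+1$, respectively. Therefore

$$c_j^2=B(c_jw_j,c_jw_j)\ge1-O(1/p).$$

Sum over these $j$, let $p\to\infty$, and then let $\delta\to0$. □

We can now answer the question of section 1. Let $\Theta_p$ be the least number such that, for all $n$ and $k$, almost every problem with $|C|=p$ satisfies $\limsup\theta_m\le\Theta_p$.

**THEOREM 2.7.** *For every $p\ge2$ we have $\Theta_p\le\sqrt2\,p^{3/2}$, and*

$$\lim_{p\to\infty}\frac{\Theta_p}{p^{3/2}}=\frac2\pi .$$

*Thus the essential supremum of $\limsup_m\rho_m/\|y_m-y^*\|$ over problems with $p$ critical constraints is $(4/\pi+o(1))p^{3/2}$. The lower bound already holds with $n=k=p$.*

*Proof.* By Lemma 2.5 we may assume that the run is regular, that $\nu\le2$, and that the critical normals are independent. Then $1-r\le p\sigma^2$, and the first two inequalities of (2.5) give $\Theta_p^2\le2p^3$.

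If $\sigma^2\ge3/p^2$, then $\theta_m^2\le p/\sigma^2\le p^3/3<4p^3/\pi^2$. Otherwise $1-r\le p\sigma^2<3/p$, so

$$r^{-4}-1\le4p\sigma^2(1+O(1/p)).$$

Lemma 2.1 and (2.3) now give $\Theta_p^2\le(4/\pi^2+O(1/p))p^3$.

For the lower bound, fix a large $p$ and the basis of Lemma 2.6. Put $z_i=(w_1(i),\dots,w_{p-1}(i))$, so that $z_0=z_p=0$. Define the independent unit vectors

$$a_i=\frac{(\varepsilon z_i,\,1)}{\sqrt{1+\varepsilon^2\|z_i\|^2}}\in\mathbb R^p,\qquad1\le i\le p.$$

Start a cycle at a point $(x_0,0)\in a_p^\perp$. After the $i$th projection the point has the form $(x_i,-\varepsilon\langle z_i,x_i\rangle)$, where

$$x_i=x_{i-1}-\frac{\varepsilon^2\langle z_i-z_{i-1},x_{i-1}\rangle}{1+\varepsilon^2\|z_i\|^2}\,z_i.$$

Since $\sum_iz_i(z_i-z_{i-1})^{\mathrm T}=M$, the restriction of $T$ to $a_p^\perp$ is $I-\varepsilon^2M+O(\varepsilon^4)$.

By Lemma 2.6(a), for small $\varepsilon$ the dominant eigenvalues of $T$ form a simple nonreal pair $re^{\pm i\phi}$. As $\varepsilon\to0$, the plane $U\subset a_p^\perp$ tends to the plane of the first two coordinates. So $U$ contains unit vectors $x_\varepsilon\to\hat e_1$, and for these

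$$\varepsilon^{-2}\|Ax_\varepsilon\|^2\to\sum_iw_1(i)^2.$$

On the other hand, the vector $(c,-\varepsilon)$ is orthogonal to $a_1,\dots,a_{p-1}$ and has inner product $-\varepsilon$ with $a_p$. Hence $\sigma^2\le\varepsilon^2/\|c\|^2$. Taking $\varepsilon$ small enough for each $p$, parts (b) and (c) of Lemma 2.6 give

$$\max_{x\in U,\ \|x\|=1}\frac{\|Ax\|^2}{\sigma^2}\ge\Big(\frac4{\pi^2}-o(1)\Big)p^3. \tag{2.7}$$

By continuity, the dominance of the pair and (2.7) persist on a connected open neighborhood of these normals. There $\phi$ is analytic. It is not constant, because along our curve it is analytic in $\varepsilon$, nonzero, and tends to 0. Thus $\phi/\pi$ is irrational almost everywhere in the neighborhood.

Let $f$ be arbitrary and let $y_0=A^{-1}f+A^{\mathrm T}\xi^*$ with $\xi^*>0$. These data form an open set on which all $p$ constraints are critical. By Lemma 2.5, almost all of these runs are regular. Since $T|_U$ is similar to $r$ times an irrational rotation, the directions of the $U$-components of $v_{tn}$ are dense in $U$. Hence $\limsup\theta_m^2$ is at least the maximum in (2.7). □

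## 3. Applications and comparison with numerical results.

The normals in the proof of Theorem 2.7 are all strongly correlated. In regression problems each constraint interacts only with its neighbors, and the bound is much more accurate. Throughout, $\rho_m$ is formed with $\|A_C^+\|$ as in (1.2), rather than with the cheaper factor for the full constraint matrix that is also considered in [9].

For isotone regression on $q$ points we have $n=q-1$ and $f=0$. Numbering the constraints from 1, the normals are $a_i=(\hat e_i-\hat e_{i+1})/\sqrt2$. Call the data *nondegenerate* if every critical constraint has a positive limiting multiplier. This holds for almost every $y_0\in\mathbb R^q$.

**THEOREM 3.1.** *Let the data be nondegenerate, and let the longest constant stretch of the isotone fit $y^*$ have $\ell\ge3$ entries. Put $c=\cos(\pi/\ell)$ and $u_j=c^j\sin(j\pi/\ell)$ for $1\le j\le\ell-1$. Then the run is regular, and*

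$$\lim_{t\to\infty}\frac{\rho_{tn}}{\|y_{tn}-y^*\|}=\frac1{c^2}\left[(1+c)(1+c^2)\Big(1-\frac{u_1^2}{\|u\|^2}\Big)\right]^{1/2}=2+O(\ell^{-2}). \tag{3.1}$$

*Proof.* Condition (R1) follows from nondegeneracy. With $\xi_0=\xi_q=0$, the update (1.1) is

$$\xi_i\leftarrow\max\{0,\ \langle y_0,a_i\rangle+\tfrac12(\xi_{i-1}+\xi_{i+1})\}.$$

It is order preserving and fixes the limit $\xi^*$. Hence $0\le\xi\le\xi^*$ at all times, and the multipliers outside $C$ stay zero. For $i\in C$ the deficit $\psi_i=\xi_i^*-\xi_i$ is updated by

$$\psi_i\leftarrow\min\{\xi_i^*,\ \tfrac12(\psi_{i-1}+\psi_{i+1})\}.$$

So $\psi_i$ remains positive whenever $i$ has a neighbor in $C$.

The matrices $G$ and $\mathcal L=I-E^{-1}G$ have one diagonal block for each constant stretch of $y^*$ with at least two entries. On a stretch of $l$ entries, the block of $G$ is $\operatorname{tridiag}(-\frac12,1,-\frac12)$, of order $l-1$. The block of $\mathcal L$ is nonnegative, and its nonzero eigenvalues are the simple eigenvalues $\cos^2(j\pi/l)$, $1\le j<l/2$ [13]. Thus $\sigma^2=1-c$ and $r=c^2$.

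On a longest stretch, substitution shows that $\mathcal Lu=c^2u$. Since $\psi$ dominates a positive multiple of $u$ there, (R2) holds.

On the same stretch, $(Gu)_j=\frac12(c^{-2}-1)u_{j+1}$, with $u_\ell=0$. For $x=A^{\mathrm T}u$, this and (2.1) give

$$\|Ax\|^2=\frac{(1-c^2)^2}{4c^4}\big(\|u\|^2-u_1^2\big),\qquad(1-c^4)\|x\|^2=(1-c^2)^2\|u\|^2.$$

The vectors $x$ from the longest stretches span $U$. They are mutually orthogonal, and so are their images under $A$. Hence $\|Ax\|/\|x\|$ is constant on $U$, and Lemma 2.1 gives the limit in (3.1). This limit lies between $2$ and $c^{-2}[(1+c)(1+c^2)]^{1/2}=2+O(\ell^{-2})$. □

In the example of [9], $q=31$ and $y_0(i)=16-i$. Then $y^*=0$ and $\xi_i^*=\sqrt2\sum_{j\le i}y_0(j)>0$. The theorem applies with $\ell=31$, and the limit (3.1) is $2.0121\ldots$. The iterations reported in [9] are all ends of cycles. Table 3.1 shows the quotients of the published values.

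**Table 3.1.** *Values of $\rho_m/\|y_m-y^*\|$ computed from [9, Table 3.1].*

| $m/6000$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| ratio | 2.0122 | 2.0121 | 2.0116 | 2.0122 | 2.0121 | 2.0121 | 2.0122 | 2.0121 | 2.0122 | 2.0121 |

For $N\ge2$ the Gram matrix of $N$-convex regression is not tridiagonal, and we use a perturbation argument. Suppose that the critical normals are independent, and identify $V$ with $\mathbb R^p$. Put

$$S=E-E^{\mathrm T},\qquad\eta=\sigma\|SA^{-\mathrm T}\|,\qquad L=\lceil\log_2p\rceil.$$

**LEMMA 3.2.** *If $\gamma=1-2L\eta-\eta^2-\sigma^2\|G\|$ is positive, then*

$$\|Ax\|\le\gamma^{-1}(1+\eta^2)^{1/2}\sigma\|x\|\qquad\text{for all }x\in U.$$

*Proof.* We use a version of Kahan's estimate for nearly Hermitian matrices [7]. If an upper triangular matrix of order at most $p$ has Hermitian part $H$ and skew-Hermitian part $Z$, then

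$$\|H-\operatorname{diag}H\|\le L\|Z\|. \tag{3.2}$$

Indeed, $H$ and $Z$ agree above the diagonal. Repeated bisection of the index set splits $H-\operatorname{diag}H$ into at most $L$ block diagonal matrices. Each block has the form $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ with $Y$ a submatrix of $Z$.

Since $E+E^{\mathrm T}=G+I$, (2.1) gives

$$K=(I+T)(I-T)^{-1}=A^{-1}(I+S)A^{-\mathrm T}.$$

The symmetric part of $K$ has norm $\sigma^{-2}$, and its skew part has norm at most $\eta\sigma^{-2}$. By (3.2) in a Schur basis, some eigenvalue $z_0$ of $K$ has $\sigma^2\operatorname{Re}z_0\ge1-L\eta$.

An eigenvalue $\mu$ of $T$ corresponds to the eigenvalue $z=(1+\mu)/(1-\mu)$ of $K$, and

$$\frac{1+|z|^2}{\operatorname{Re}z}=2\,\frac{1+|\mu|^2}{1-|\mu|^2}.$$

If $|\mu|=r$, the left side is therefore at least $\operatorname{Re}z_0$. Let $x$ be a unit eigenvector for such a $\mu$, and put $u=A^{-\mathrm T}x$. Then $\operatorname{Re}z=\|u\|^2\ge1/\|G\|$ and $|\operatorname{Im}z|\le\|u\|\eta/\sigma$. Consequently

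$$\sigma^2\operatorname{Re}z\ge1-L\eta-\eta^2-\sigma^2\|G\|.$$

Applying (3.2) to $K|_U$, we find that $\sigma^2\langle Kx',x'\rangle\ge\gamma\|x'\|^2$ for $x'\in U$. Thus every $x\in U$ equals $Kx'$ for some $x'$ with $\|x'\|\le\sigma^2\|x\|/\gamma$. With $u=A^{-\mathrm T}x'$ we have $Ax=(I+S)u$, and so

$$\|Ax\|^2=\|u\|^2+\|Su\|^2\le(1+\eta^2)\|x'\|^2/\sigma^2.\qquad\square$$

For $N$-convex regression on $q$ equally spaced points, the normals are the $q-N$ shifts of a normalized $N$th difference, and they are independent. A stretch of consecutive critical indices corresponds to a polynomial piece of the fit, of degree less than $N$.

**THEOREM 3.3.** *For each $N\ge1$ there is a constant $c_N$ with the following property. Suppose that a run for $N$-convex regression on $q$ equally spaced points is regular, that $C$ contains $\ell$ consecutive indices, and that $c_N\ell^{-1/2}\log q\le1$. Then*

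$$\limsup_{m\to\infty}\frac{\rho_m}{\|y_m-y^*\|}\le2+c_N\ell^{-1/2}\log q.$$

*Proof.* All implied constants depend only on $N$. Use the original numbering of the constraints, and extend vectors $u$ indexed by $C$ to $\mathbb Z$ by zero. Let $\Delta$ denote the difference operator. Then

$$\|A^{\mathrm T}u\|=\binom{2N}{N}^{-1/2}\|\Delta^Nu\|.$$

Also $G_{ij}=g(|i-j|)$, where $|g|\le1$ and $g(s)=0$ for $s>N$. Hence $\|G\|\le2N+1$. Sampling a fixed smooth bump function on the $\ell$ consecutive indices shows that $\sigma\lesssim\ell^{-N}$.

For any residue class, the order of visits is the natural order cut at one place. Except at the at most $2N$ indices nearest the cut,

$$(Su)_i=\sum_{s=1}^Ng(s)(u_{i-s}-u_{i+s}),\qquad i\in C.$$

Using $\|u\|_\infty^2\le2\|u\|\,\|\Delta u\|$ and $\|\Delta u\|\le2\|u\|$, we obtain

$$\|Su\|\lesssim\|\Delta u\|+\|u\|_\infty\lesssim\|u\|^{1/2}\|\Delta u\|^{1/2}.$$

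Parseval's identity and Hölder's inequality give $\|\Delta u\|\le\|u\|^{1-1/N}\|\Delta^Nu\|^{1/N}$. If $\|A^{\mathrm T}u\|=1$, then $\|u\|\le1/\sigma$, and so $\|Su\|\lesssim\sigma^{-1+1/(2N)}$. Therefore

$$\eta\lesssim\sigma^{1/(2N)}\lesssim\ell^{-1/2}.$$

For $c_N$ large enough, Lemmas 2.1 and 3.2 complete the proof. □

Regularity is a hypothesis in Theorem 3.3. Lemma 2.5 does not supply it, because the normals are now fixed, and we have proved it for almost all data with $\ell\ge3$ only when $N=1$. We also do not know whether the order $p^2$ allowed by Theorem 2.4 for $\limsup\theta_m$ is attained when many eigenvalues share the largest modulus. For almost every problem, however, the picture is complete to leading order. Conditioning limits the speed of Dykstra's algorithm, but the eventual overestimate in its residual bound is controlled by the number of critical constraints alone.
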